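\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcS}{\mathcal{S}_{\mu,R}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Cost of Choosing the Regularization Parameter\\ for Large-Scale Mildly Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hybrid Krylov methods try to choose the regularization parameter within the iterations that are needed anyway to compute one regularized solution. This paper determines when that is possible. The setting is that of $n\times n$ matrices whose singular values decay like $j^{-p}$, with known $p$, Gaussian white noise of known level, signal-to-noise ratios polynomial in $n$, and exact arithmetic. Up to powers of $\log n$, the worst-case number of matrix-vector products is found on H\"older source sets, both when the right parameter is given and when a method has to match the best truncated SVD on every solution within a given norm bound. If $t$ singular components have to be recovered, the first task takes $t^{p/(p+1)}$ products. The second task takes equally many if $p\le 1/2$, or if $t$ exceeds an explicit threshold, which is at most $\sqrt n$. Otherwise its cost is larger by an explicit power. The upper bound is attained by interlacing two Golub-Kahan bidiagonalizations with tests evaluated by Gauss quadrature. The lower bound holds for all randomized algorithms that access the matrix through products. It rests on a family of matrices for which no such algorithm can learn more about the unresolved part of the solution than a few spectral moments.
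\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the computational cost of regularizing large linear ill-posed problems
\begin{equation}\label{eq:model}
b=Ax+e,\qquad A\in\R^{n\times n},\qquad e\sim N(0,\delta^2I),\qquad \|x\|\le R_0 ,
\end{equation}
where $\|\cdot\|$ is the 2-norm. The problem is assumed to be mildly ill-posed, i.e., the singular values of $A$ satisfy
\begin{equation}\label{eq:decay}
\kappa^{-1}j^{-p}\le\sigma_j\le j^{-p},\qquad j=1,\dots,n,
\end{equation}
for fixed $p>0$ and $\kappa\ge4$. The numbers $p,\kappa,\delta,R_0$ are known, whereas $A$ is only available through matrix-vector products. A standard remedy for ill-posedness is the Tikhonov solution $x(\alpha)=(A^TA+\alpha I)^{-1}A^Tb$, whose quality depends on a parameter $\alpha$ that has to be inferred from the data.

For a given $\alpha$, one run of Golub-Kahan bidiagonalization (GKB) approximates $x(\alpha)$. Hybrid methods use the same run to select $\alpha$; see the survey \cite{CG}. Gazzola and Sabat\'e Landman \cite{GS} take this idea furthest: each GKB step is followed by a single Newton step on a quadrature bound for a parameter choice functional, so that one loop and one stopping criterion deliver both the parameter and the solution. Their approach raises a basic question. Can a nearly optimal parameter be found at the cost of a single regularized solution? The difficulty is that a method has to stop before it has resolved the small singular values, and it must be confident that no significant part of $x$ is associated with them.

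To make the question precise, call a \emph{method} any (measurable, possibly randomized) algorithm that receives $b$, multiplies adaptively chosen vectors by $A$ or $A^T$, and returns a vector $\hat x$. Arithmetic is exact, and only the products are counted. Let $x_j$ be the coefficients of $x$ in a basis of right singular vectors, and set
\begin{equation}\label{eq:bench}
\mcE(x)=\min_{1\le i\le n}\Big(\sum_{j>i}x_j^2+\delta^2i^{2p+1}\Big),\qquad
\mcE_{\rm Tik}(x)=\inf_{0<\alpha\le1}\E\|x(\alpha)-x\|^2 .
\end{equation}
Up to constants, $\mcE(x)$ is the mean squared error of the best truncated SVD (TSVD) solution. Splitting the spectrum at $\sigma_j^2=\alpha$ shows that it is at most a constant multiple of $\mcE_{\rm Tik}(x)$. A method is \emph{reliable}, with constant $C_0$, if
\begin{equation}\label{eq:reliable}
\mathbb P\big(\|\hat x-x\|^2\le C_0\,\mcE(x)\big)\ge0.9\quad\text{for all $A$ satisfying (\ref{eq:decay}) and all $\|x\|\le R_0$.}
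\end{equation}
Its efficiency is measured on the source sets $\mcS=\{(A^TA)^\mu w:\|w\|\le R\}$, $\mu>0$. The \emph{cost} of a method on $\mcS$ is the least $K$ such that, for every $A$ satisfying (\ref{eq:decay}) and every $x\in\mcS$, it stops after at most $K$ products with probability at least $0.9$. Define
\begin{equation}\label{eq:tomega}
t=(R/\delta)^{2/(4\mu p+2p+1)},\qquad \omega=\min\big\{\sqrt n,\ (R_0/\delta)^{2/(2p+1)}\big\}.
\end{equation}
The number $t$ is the truncation index suited to $\mcS$, and $\delta^2t^{2p+1}$ is the order of the minimax squared error on this set (see, e.g., \cite{HR}). The following is assumed throughout, for some fixed $\theta\in(0,1)$ and for large $n$:
\begin{equation}\label{eq:assume}
n^{\theta}\le R/\delta\le R_0/\delta\le n^{1/\theta},\qquad t\le n .
\end{equation}

This paper answers the question under these assumptions. Let
\begin{equation}\label{eq:T}
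T'=t\Big(\frac\omega t\Big)^{\frac{2p-1}{4p(\mu+1)}},\qquad T''=\omega^{\frac{4p-2}{4p-1}},\qquad
T=\begin{cases}t&\text{if }p\le1/2,\\ \max\{t,T',T''\}&\text{if }p>1/2.\end{cases}
\end{equation}
Up to powers of $\log n$, the least cost of a reliable method on $\mcS$ is $T^{p/(p+1)}$, while a method that is told $\mu$ and $R$ needs $t^{p/(p+1)}$ products to reach the minimax error; see Table \ref{tab:cost}. A single hybrid method, which knows neither $\mu$ nor $R$, attains the first bound (Theorem \ref{thm:upper}). The matching lower bounds hold for all methods, whether or not they use Krylov subspaces (Theorem \ref{thm:lower}). For $p>1/2$ they persist if a reliable method is only asked to match the best Tikhonov solution.

\begin{table}[h]
\centering
\caption{Least cost on $\mcS$, up to powers of $\log n$, under (\ref{eq:decay}) and (\ref{eq:assume}).}\label{tab:cost}
\renewcommand{\arraystretch}{1.4}
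\begin{tabular}{l|c|c}
\hline
 & parameter given & parameter chosen reliably\\ \hline
$p\le1/2$, or $t\ge\omega$ & $t^{p/(p+1)}$ & $t^{p/(p+1)}$\\ \hline
$p>1/2$ and $t<\omega$ & $t^{p/(p+1)}$ & $\max\{T',T''\}^{p/(p+1)}$, where $T'>t$\\ \hline
\end{tabular}
\end{table}

The closest earlier results concern early stopping. Blanchard, Hoffmann and Rei\ss{} \cite{BHR} discovered the threshold $\sqrt n$: a TSVD method that sees only the computed coefficients and the residual norm cannot adapt to truncation indices much smaller than $\sqrt n$. Hucker and Rei\ss{} \cite{HR} proved that conjugate gradients, stopped by a discrepancy principle, are minimax adaptive when $p>1/2$ and $t$ is at least of order $\sqrt n$. Following \cite{BM}, Stankewitz \cite{St} removed the restriction for the TSVD by smoothing the residual with a suitable, generally fractional, power of $AA^T$. He also showed that smoothing with $A^T$ loses the optimal rate when $p>1/2$. A multiscale smoothed rule, evaluated through an eigendecomposition, is analyzed in \cite{NM}. These works concern particular rules or restricted information, and they leave open what can be achieved with a given number of products. On the other hand, lower bounds for arbitrary matrix-vector algorithms are known for linear systems and related tasks \cite{BN,BHSW,CEMMU,Chewi,DEM,Sh}. They are stated in terms of quantities such as the dimension, the accuracy, the condition number, or a set containing the spectrum, and they involve neither the decay (\ref{eq:decay}) nor the choice of a parameter. The new contributions here are the sharp costs in Table \ref{tab:cost} and the indistinguishability result behind the lower bounds (Theorem \ref{thm:moments}).

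Section \ref{sec:background} collects standard facts. Section \ref{sec:upper} describes and analyzes the hybrid method, and Section \ref{sec:lower} proves the lower bounds. Two examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:end} lists open questions.

\section{Background}\label{sec:background}

This section fixes the notation and recalls the facts about GKB and Gaussian matrices that are used later. After rescaling, $\delta=1$ in all the derivations. Constants denoted by $C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$, $R$, $R_0$, $A$, $x$. Moreover $M=AA^T$, $\lambda_j=\sigma_j^2$, $e_i$ is the $i$th coordinate vector, and
\[
\ell=\lceil\log^2n\rceil .
\]

\subsection{GKB and Gauss quadrature}

With $2k$ products, GKB started at $b$ computes matrices $U_k,V_k$ with orthonormal columns and a lower bidiagonal $B_k\in\R^{k\times k}$ such that $U_ke_1=b/\|b\|$ and
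\[
A^TU_k=V_kB_k^T,\qquad MU_k=U_kH_k+\beta_ku_{k+1}e_k^T,\qquad H_k=B_kB_k^T ,
\]
where $u_{k+1}$ is a unit vector. For a function $\phi$, the vector $\phi(M)b$ is approximated by $\|b\|U_k\phi(H_k)e_1$. Taking the inner product with $b$ gives the Gauss rule $\mcG_k(\phi,b)=\|b\|^2e_1^T\phi(H_k)e_1$ for $b^T\phi(M)b$; see \cite{GM}. The relative residual of the Galerkin solution of $(M+\alpha I)w=b$ is the computable number
\[
\varrho_k(\alpha)=|\beta_k\,e_k^T(H_k+\alpha I)^{-1}e_1| .
\]
After a breakdown all the approximations are exact, and $\varrho_k$ is set to zero. The next lemma combines two well-known arguments \cite{CGMM,AL}.

\begin{lemma}\label{lem:gkb}
(i) Let $\phi$ be a rational function that is bounded at infinity, and let $\mathcal C$ be a contour in $\{\operatorname{Re}\zeta\le-\alpha\}$, $\alpha>0$, that encloses its poles. Then
\[
\big\|\phi(M)b-\|b\|U_k\phi(H_k)e_1\big\|\le\frac{\|b\|\varrho_k(\alpha)}{2\pi\alpha}\oint_{\mathcal C}|\phi(\zeta)|\,|d\zeta| .
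\]
(ii) If (\ref{eq:decay}) holds, $\alpha=s^{-2p}$ with $s\ge1$, and $k\ge i:=\lceil s^{p/(p+1)}\rceil$, then $\varrho_k(\alpha)\le2(1+1/\alpha)^{1/2}\exp(1-k/i)$.
\end{lemma}

\begin{proof}
The Galerkin residual for $M-\zeta I$ has norm proportional to $1/|\det(H_k-\zeta I)|$, which makes it at most $\|b\|\varrho_k(\alpha)$ on $\mathcal C$. Since $\|(M-\zeta I)^{-1}\|\le1/\alpha$ there, Cauchy's formula gives (i). For (ii), one can assume $i<n$. Insert in the conjugate gradient error bound the polynomial
\[
\prod_{j\le i}\frac{\lambda_j-\lambda}{\lambda_j+\alpha}\cdot\frac{\mathsf T_{k-i}(1-2\lambda i^{2p})}{\mathsf T_{k-i}(1+2\alpha i^{2p})},
\]
where $\mathsf T_{k-i}$ is a Chebyshev polynomial. It equals one at $-\alpha$. As $\alpha i^{2p}\ge i^{-2}$, its modulus on the spectrum is at most $2\exp(-(k-i)/i)$. Passing from the energy norm to the residual costs the factor $(1+1/\alpha)^{1/2}$.
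\end{proof}

\subsection{Gaussian matrices}\label{sec:gauss}

Let $X\in\R^{m\times r}$, $m\ge2r$, have independent $N(0,1)$ entries. The Wishart matrix $W=X^TX$ has density $\pi(W)\propto\det(W)^{(m-r-1)/2}\exp(-\tr W/2)$ on the positive definite cone. With probability at least $1-2\exp(-u^2/2)$, all the singular values of $X$ are within $\sqrt r+u$ of $\sqrt m$ \cite{DS}. The smallest one is below $u\sqrt m$ with probability at most $(Cu)^{m-r+1}$ \cite[Proposition 10.4]{HMT}. Consequently, for fixed $g$ and large $m$,
\begin{equation}\label{eq:wishart}
\E\|W/m-I\|^g\lesssim(r/m)^{g/2},\qquad \E\|mW^{-1}\|^g\lesssim1 .
\end{equation}
A GOE matrix is a symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variance $2$ and $1$, respectively. Its law is invariant under orthogonal conjugation.

\section{A reliable hybrid method}\label{sec:upper}

This section builds a method that inspects the spectrum in dyadic bands. Resolved bands are tested one by one, in the spirit of Lepskii's principle \cite{Le}. The unresolved bands are controlled all together by two residuals, one plain and one smoothed as in \cite{BM,St}. The contribution of the noise to these residuals is estimated with a single random vector $z\sim N(0,I)$, as in randomized trace estimation \cite{Gi,GvM}.

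\paragraph{Filters.}
Let $q=\lceil C_1\log n\rceil$, $\eta=\exp(-q/4)$, and
\[
F(v)=\sum_{i=q+1}^{2q+1}\binom{2q+1}{i}v^i(1-v)^{2q+1-i},\qquad f_s(\lambda)=F\Big(\frac{\lambda}{\lambda+s^{-2p}}\Big).
\]
The choice $q=0$ would give the Tikhonov filter with $\alpha=s^{-2p}$; a larger $q$ avoids saturation. On $[0,1]$ the function $F$ increases from $0$ to $1$, and Hoeffding's inequality gives $F(1/4)=1-F(3/4)\le\eta$. Fix a power of two $a\ge2(3\kappa^2)^{1/(2p)}$. By (\ref{eq:decay}),
\begin{equation}\label{eq:filter}
f_s(\lambda_j)\ge1-\eta\quad\text{if }j\le2s/a,\qquad f_s(\lambda_j)\le\eta\quad\text{if }j\ge as .
\end{equation}

\paragraph{Tests and stopping criterion.}
Let $d=\max\{1,\lfloor1/(2p)\rfloor\}$. Then $4pd>1$ always, and $2pd\le1$ if $p\le1/2$. For dyadic $s\in\{1,2,4,\dots\}$ and $i\in\{0,d\}$, define
\[
\phi_s=f_{as}-f_{s/a},\qquad\psi_{s,i}(\lambda)=\lambda^i(1-f_{s/a}(\lambda)),\qquad\nu_{s,0}=\sqrt n,\qquad\nu_{s,d}=s^{1/2-2pd},
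\]
\[
\mcD_s=\mcG_k(\phi_s,b),\qquad\mcU_{s,i}=2\big(\mcG_k(\psi_{s,i},b)-\mcG_k(\psi_{s,i},z)\big)+4\ell\nu_{s,i}.
\]
With $s_{\max}=\min\{n,(2R_0^2)^{1/(2p+1)}\}$, the stopping criterion at a dyadic level $L$ is
\begin{equation}\label{eq:stop}
\min\{\mcU_{L,0},\ s^{2pd}\,\mcU_{L,d}\}\le s\qquad\text{for all dyadic }s\in[L,s_{\max}] .
\end{equation}
It holds trivially when $L>s_{\max}$, so that $L\le2n$ throughout Algorithm \ref{alg}.

\begin{algorithm}
\caption{Hybrid method with a reliable stopping criterion ($\delta=1$).}\label{alg}
\begin{algorithmic}[1]
\State Draw $z\sim N(0,I)$ and set $L=1$.
\For{$k=1,2,\dots$}
\State Advance by one step the GKB run started at $b$ and the one started at $z$.
\While{$\varrho_k\big((aL)^{-2p}/2\big)\le n^{-C_2}$ for both runs}
\State Compute and store $\mcD_L$, $\mcU_{L,0}$, $\mcU_{L,d}$.
\State If (\ref{eq:stop}) holds, leave both loops. Otherwise double $L$.
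\EndWhile
\EndFor
\State Take the least dyadic $\hat s\le L$ such that $\mcD_s\le300a^2s$ for all dyadic $s\in[\hat s,L)$.
\State Return $\hat x=\|b\|V_kB_k^{-1}f_{a\hat s}(H_k)e_1$, using the run started at $b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are $C_0,C_1,C_2$, depending only on $p,\kappa,\theta$, such that the following holds for every fixed $\mu>0$, under (\ref{eq:assume}) and for large $n$. Algorithm \ref{alg} is reliable with constant $C_0$, and its cost on $\mcS$ is at most $T^{p/(p+1)}(\log n)^C$.
\end{theorem}

\begin{proof}
Work in a basis of left singular vectors, where $b=y+\xi$, with $y_j=\sigma_jx_j$ and $\xi\sim N(0,I)$. Choose $C_1$ so large that $\eta(100n+R_0^2)(2n)^{2pd}\le1$. Set $E_s=\sum_{s<j\le2s}y_j^2$ and $S_{s,i}=y^T\psi_{s,i}(M)y\ge0$.

\emph{A likely event.} The averages of the $\xi_j^2$ form a reverse martingale. Therefore, with probability at least $0.99$,
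\begin{equation}\label{eq:noise}
\sum_{j\le i}\xi_j^2\le100\,i\qquad\text{for all }i .
\end{equation}
By (\ref{eq:filter}) and $4pd>1$, one has $\|\psi_{s,i}(M)\|_F\lesssim\nu_{s,i}$ for $s\le2n$. Omitting the indices, $Z=b^T\psi(M)b-z^T\psi(M)z$ has mean $S$ and variance $4\|\psi(M)y\|^2+4\|\psi(M)\|_F^2\lesssim\nu S+\nu^2$. By Chebyshev's inequality, the bound $|Z-S|\le S/2+\ell\nu$ fails with probability $O(1/\ell)$. With probability $1-o(1)$ it thus holds for all the $O(\log n)$ pairs $(s,i)$, and also $\|z\|\le n$. Assume these events from now on.

\emph{Projection errors.} On the circle with center $-s^{-2p}$ and radius $s^{-2p}/2$ one has $|f_s|\le5^{2q+1}$, which is polynomial in $n$. Apply Lemma \ref{lem:gkb}(i) to the functions $f_s$, $\lambda^i(1-f_s)$ and $f_s/\lambda$ with $1/a\le s\le aL$. If $C_2$ is large, line 4 guarantees that every Gauss rule used has error at most $\frac12(2n)^{-2pd}$, and that $\|\hat x-A^{-1}f_{a\hat s}(M)b\|\le1$. In particular,
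\begin{equation}\label{eq:U}
S_{L,i}\le\mcU_{L,i}\le3S_{L,i}+8\ell\nu_{L,i}.
\end{equation}

\emph{Reliability.} Let $t_x=\mcE(x)^{1/(2p+1)}$. Then $1\le t_x\le s_{\max}$. The minimizer in (\ref{eq:bench}) is at most $t_x$, so that $\sum_{j>t_x}x_j^2\le t_x^{2p+1}$ and $\sum_{j>t_x}y_j^2\le t_x$.

By (\ref{eq:filter}), the weight $\phi_s(\lambda_j)\in[0,1]$ is at least $1/2$ for $s<j\le2s$, and at most $\eta$ unless $2s/a^2<j<a^2s$. Hence $\|\phi_s(M)^{1/2}\xi\|^2\le101a^2s$. If $s\ge a^2t_x$, then also $\|\phi_s(M)^{1/2}y\|^2\le1+t_x\le s$, and so $\mcD_s\le300a^2s$. It follows that $\hat s\le2a^2t_x$.

Conversely, $\mcD_s\le300a^2s$ implies $E_s\le2\|\phi_s(M)^{1/2}y\|^2\lesssim s$. For $s\ge L$, (\ref{eq:filter}) gives $E_s\lesssim s^{2pi}S_{L,i}$, so that (\ref{eq:stop}) and (\ref{eq:U}) imply $E_s\lesssim s$ as well. Thus $E_s\lesssim s$ for all dyadic $s\in[\hat s,s_{\max}]$, and
\[
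\sum_{j>\hat s}x_j^2\le t_x^{2p+1}+\sum_{\text{dyadic }s\in[\hat s,t_x]}\kappa^2(2s)^{2p}E_s\lesssim t_x^{2p+1}.
\]
Finally, (\ref{eq:filter}) and (\ref{eq:noise}) give, for every $s\ge1$,
\begin{equation}\label{eq:err}
\|A^{-1}f_{as}(M)b-x\|^2\lesssim s^{2p+1}+\sum_{j>s}x_j^2 .
\end{equation}
Taking $s=\hat s$ proves (\ref{eq:reliable}).

\emph{Cost.} Let $x\in\mcS$ and $\chi=(t/L)^{4\mu p+2p+1}$. By (\ref{eq:filter}),
\[
S_{L,i}\le\eta R_0^2+\sum_{j>2L/a^2}\lambda_j^{i+1}x_j^2\lesssim\nu_{L,i}+L^{1-2pi}\chi .
\]
If $p\le1/2$, then $s^{2pd-1}\mcU_{L,d}\lesssim\chi+\ell L^{-1/2}$ for all $s\ge L$. Since $t$ is at least a power of $n$, (\ref{eq:stop}) holds once $L\ge Ct$.

If $p>1/2$, then $d=1$ and $\mcU_{L,0}\lesssim L\chi+\ell\sqrt n$. For $L\ge Ct$, this settles (\ref{eq:stop}) for all $s\ge C\ell\sqrt n$. The other values of $s\le s_{\max}$ satisfy $s\lesssim\ell\omega$, and for them
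\[
s^{2p-1}\mcU_{L,1}\lesssim\ell^{2p-1}(T'/L)^{4p(\mu+1)}+\ell^{2p}(T''/L)^{2p-1/2}.
\]
In both cases the algorithm stops at a level $L\le T(\log n)^C$. By Lemma \ref{lem:gkb}(ii), the condition in line 4 holds for all the levels up to $L$ once $k\ge CL^{p/(p+1)}\log n$. Each iteration uses four products.
\end{proof}

\begin{remark}\label{rem:known}
If $\mu$ and $R$ are known, one can omit the tests and take $\hat s=L=t$. By (\ref{eq:err}) and Lemma \ref{lem:gkb}, a squared error $O(\delta^2t^{2p+1})$ is then reached on $\mcS$, with probability at least $0.99$, after $O(t^{p/(p+1)}\log n)$ products.
\end{remark}

\section{Lower bounds for arbitrary methods}\label{sec:lower}

This section shows that Algorithm \ref{alg} cannot be improved by more than logarithmic factors. The hard matrices have tight clusters of singular values, obtained by slightly perturbing a matrix with large multiplicities. Exact products with them can be simulated by noisy products with the unperturbed matrix. This reverses Greenbaum's interpretation of rounding errors in the Lanczos algorithm as clusters of eigenvalues \cite{Gr}.

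\subsection{A family of hard problems}\label{sec:family}

Fix $c>0$. Let $\varepsilon=n^{-c_1}$, and let $D\asymp(\log n)^{c_2}$ be a power of two with $D\ge\ell$. Here $c_1$ is any sufficiently large constant, given $p$ and $c$, and $c_2$ is sufficiently large given $c_1$. Let $K$ be an integer such that
\begin{equation}\label{eq:K}
K\ge n^c,\qquad(KD)^{1+1/p}\ell\le n,\qquad\text{and set}\qquad\Lambda=(KD\ell)^{-p},\quad\rho=\Lambda/K .
\end{equation}
Note that $\rho\ge Dn^{-p}$. Consider the floating point numbers $\pm i2^k$, with integers $k$ and $D\le i<2D$, and let $\F$ be the set of those with modulus in $[n^{-p},\Lambda]$. Let $\Sigma$ be the diagonal matrix whose $j$th entry is $j^{-p}/2$, rounded down to a floating point number and multiplied by $(-1)^j$. Consecutive positive floating point numbers have ratio between $1+1/(2D)$ and $1+1/D$. Therefore each $\sigma\in\F$ is an eigenvalue of $\Sigma$ of multiplicity
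\begin{equation}\label{eq:mult}
n_\sigma\gtrsim|\sigma|^{-1/p}/D\ge K\ell .
\end{equation}

Single out one coordinate in each eigenspace of $\Sigma$. A \emph{signal} is a vector $y$ that has an entry $\sqrt{E_\sigma}$ in this coordinate for each $\sigma\in\F$ with $|\sigma|\le\rho/2$, has no other nonzero entries, and satisfies $\sum_\sigma E_\sigma\le n^{1/c}$. The numbers $E_\sigma\ge0$ are called its \emph{energies}. The associated random problem is
\begin{equation}\label{eq:hard}
A_0=O\Sigma O^T,\qquad A=A_0+\varepsilon G,\qquad x=O\Sigma^{-1}y,\qquad b=Ax+e,
\end{equation}
where $O$ is a Haar orthogonal matrix, $G$ is a GOE matrix, and $O,G,e$ are independent.

\subsection{Two auxiliary results}

The first lemma says that, for polynomials of degree about $K$, tiny discs around the points of $\F$ constrain the growth near the origin almost as much as the interval $[-\Lambda,\Lambda]$ does.

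\begin{lemma}\label{lem:growth}
Let $\Psi$ be a matrix polynomial with real coefficients and degree at most $2K$. If $\|\Psi(\zeta)\|\le2/\varepsilon$ for all complex $\zeta$ within $\varepsilon/2$ of $\F$, then $\|\Psi(\zeta)\|\le n^C$ for $|\zeta|\le\rho$.
\end{lemma}

\begin{proof}
The function $u=\log(\varepsilon\|\Psi\|/2)$ is subharmonic, is nonpositive on the small discs, and grows at most logarithmically. Let $\nu=1-1/\log n$, and let $B\ge0$ be the least number such that $u(\zeta)\le B(\rho+|\zeta|)^\nu$ on $\mathbb C$.

\emph{A local estimate.} Fix a real $v$ with $|v|\le\Lambda/2$, and let $h_0=(\rho+|v|)/4$. Since $\rho\ge Dn^{-p}$, every subinterval of $[v-h_0,v+h_0]$ of length $Ch_0/D$ meets $\F$. Let $i_0=\lceil\log n\rceil$ and $8Ci_0h_0/D\le h\le h_0$, and suppose that $u\le u_0$ on the disc $|\zeta-v|\le h$, where $u_0\ge0$. Choose $v_1,\dots,v_{i_0}\in\F$ within $h/8$ of $v$, at mutual distances at least $h/(8i_0)$, and set
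\[
V(\zeta)=\frac1{i_0}\sum_{i=1}^{i_0}\log\frac{h}{2|\zeta-v_i|}.
\]
Then $V\le0$ for $|\zeta-v|=h$, and $V\ge\log2$ for $|\zeta-v|\le h/8$. The $(j+1)$th nearest $v_i$ to any $\zeta$ is at distance at least $jh/(16i_0)$. Hence $V\le c_1+4$ outside the discs of radius $\varepsilon/2$ around the $v_i$. The maximum principle, applied to the large disc with the small ones removed, gives $u\le u_0(1-V/(c_1+4))$ there. Consequently
\[
u\le\Big(1-\frac{\log2}{c_1+4}\Big)u_0\qquad\text{for }|\zeta-v|\le h/8 .
\]
Start from $h=h_0$ and $u_0=2B(\rho+|v|)^\nu$, and repeat this step $O(\log\log n)$ times, which is allowed if $c_2$ is large. The outcome is $u(v)\le B(\rho+|v|)^\nu/\log^2n$.

\emph{A global estimate.} For real $|v|>\Lambda/2$, the extremal property of Chebyshev polynomials bounds $\|\Psi(v)\|$ by $(4|v|/\Lambda)^{2K}$ times its maximum on $[-\Lambda/2,\Lambda/2]$. Using $\log w\le2w^\nu$, one obtains
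\[
u(v)\le B'(\rho+|v|)^\nu\quad\text{for all }v\in\R,\qquad B'=B/\log^2n+16K\Lambda^{-\nu}.
\]
On the closed upper half-plane, the harmonic function $\operatorname{Re}(\rho-\mathrm i\zeta)^\nu$ lies between $(\rho+|\zeta|)^\nu/(2\log n)$ and $(\rho+|\zeta|)^\nu$, because $\cos(\nu\pi/2)\ge1/\log n$. It grows faster than $u$, so the maximum principle gives $u(\zeta)\le2B'(\rho+|\zeta|)^\nu\log n$ there. The lower half-plane is symmetric. Thus $B\le2B'\log n$, which implies $B\le64K\Lambda^{-\nu}\log n$. For $|\zeta|\le\rho$ it follows that $u(\zeta)\le128K^{1-\nu}\log n\lesssim\log n$.
\end{proof}

The second lemma iterates the Stein-Haff identity \cite{Ha}. For functions of a symmetric $r\times r$ matrix, let $\partial_{kl}$ be the derivative in the direction $\Delta_{kl}=e_ke_l^T+e_le_k^T$, and let $\partial=(\partial_{kl})$ be the matrix of these commuting operators. It acts on vector fields by $(\partial h)_k=\sum_l\partial_{kl}h_l$.

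\begin{lemma}\label{lem:stein}
Fix $J\ge1$, and let $W$ and $\pi$ be as in Section \ref{sec:gauss}, with $m/r$ sufficiently large. The derivatives of $\pi$ of order at most $J$ are bounded and continuous on the space of symmetric matrices, and their $L^1$ norms are at most $m^C$. Moreover,
\[
\frac{W_{11}}m-1=\sum_{j=1}^{J-1}\frac{((-\partial)^j)_{11}\pi}{\pi}(W)+Z,\qquad\text{where}\quad\E|Z|\lesssim(r/m)^{J/2}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from the formula for $\pi$, which vanishes to high order on the boundary of the cone, and from (\ref{eq:wishart}). Let
\[
S=(m-r-1)W^{-1}-I,\qquad Q=W/m-I,\qquad\gamma=\sqrt{r/m}.
\]
Then $\partial(h\pi)=(Sh+\partial h)\pi$ and $\partial(We_1)=(r+1)e_1$, so that $We_1\pi=me_1\pi-\partial(We_1\pi)$. Iterating this identity gives the expansion, with $Z\pi=e_1^T(-\partial)^{J-1}(Qe_1\pi)$.

Call \emph{term of order $j$} a vector field $\beta\,\prod_{i\ge1}(\tr w_i/r)\,w_0e_1$, where the $w_i$ are monomials in the commuting matrices $S$ and $Q$, of bounded total degree $g$, and $|\beta|\lesssim\gamma^{j-g}$. Since $\|S\|\le\|mW^{-1}\|(\|Q\|+2\gamma^2)$, the expected norm of such a term is $O(\gamma^j)$ by (\ref{eq:wishart}). The field $Qe_1$ has order one. It is therefore enough to show that $h\mapsto Sh+\partial h$ maps a term of order $j$ to a bounded number of terms of order $j+1$.

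This is clear for $Sh$. In $\partial h$, one factor at a time is differentiated according to
\[
\partial_{kl}Q=\Delta_{kl}/m,\qquad\partial_{kl}S=-(I+S)\Delta_{kl}(I+S)/(m-r-1).
\]
The sum over $l$ is then evaluated by one of the identities
\[
\sum_l(w\Delta_{kl}v)_l=(wv)_k+(\tr w)v_k,\qquad\sum_l\tr(w\Delta_{kl})v_l=2(wv)_k,
\]
valid for a symmetric matrix $w$ and a vector $v$. Each resulting expression has the required form, with degree at least $g-1$ and coefficient $O(|\beta|r/m)=O(\gamma^{j-g+2})$. Hence it has order $j+1$.
\end{proof}

\subsection{What $K$ products reveal}

The next result holds for general methods and does not involve any parameter choice rule. It says that two signals with the same Gauss rule of polylogarithmic order cannot be told apart.

\begin{theorem}\label{thm:moments}
In the setting of Section \ref{sec:family}, let $y,y'$ be signals with energies $E_\sigma,E'_\sigma$, and consider a method that makes at most $K$ products. Let $d_{\rm TV}$ be the total variation distance between the laws of its output on the two random problems (\ref{eq:hard}). Then, uniformly over the method and the signals:
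\begin{enumerate}
\item[(i)] $d_{\rm TV}\lesssim\sum_\sigma|E'_\sigma-E_\sigma|\,n_\sigma^{-1/2}+o(1)$;
\item[(ii)] $d_{\rm TV}=o(1)$ if $\sum_\sigma(E'_\sigma-E_\sigma)\sigma^i=0$ for $0\le i<\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: noisy products.} Replacing $b$ by $A_0x+e$ changes the law of $(A,b)$ by at most $\varepsilon\E\|Gx\|=o(1)$, and makes $b$ independent of $G$. Since $A=A^T$, one can assume that the method multiplies $A$ by exactly $K$ orthonormal vectors $q_1,\dots,q_K$.

Let $\Pi$ be the projector onto the complement of $q_1,\dots,q_{k-1}$. By symmetry, $(I-\Pi)Aq_k$ is determined by the earlier answers. Given $A_0$, $b$ and these answers, the compression of $G$ to the range of $\Pi$ is again a GOE matrix, by orthogonal invariance and induction on $k$. Thus $\Pi Aq_k$ is distributed as $\Pi(A_0q_k+\varepsilon g_k)+\varepsilon g_k'q_k$, with fresh $g_k\sim N(0,I)$ and $g_k'\sim N(0,1)$. The method can generate $g_k'$ itself. It is therefore enough to consider methods that receive the vectors $g_k+A_0q_k/\varepsilon$.

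\emph{Step 2: reduction to a Gram matrix.} This step adapts the rotation argument of \cite{Chewi}. Visible vectors $\tilde Y_1=b,\tilde Y_2,\dots,\tilde Y_r$, $r=2K+1$, are built together with their hidden coordinates $Y_i=O^T\tilde Y_i$. At each stage, given the past, $O$ is Haar distributed subject to the relations $OY_i=\tilde Y_i$ obtained so far. Initially $Y_1\sim N(y,I)$, and the direction of $b$ is uniform and independent of $Y_1$.

When $q_k$ has been chosen, let $\mathcal V$ be the span of the visible vectors, and pick a unit vector $w\perp\mathcal V$ with $q_k\in\mathcal V+\R w$. Let $\tilde Y_{2k}$ be the sum of a standard Gaussian vector in $\mathcal V$ and of $w$ times an independent chi variable with $n-\dim\mathcal V$ degrees of freedom. The vector $O^Tw$ is uniform on the unit sphere of $(O^T\mathcal V)^\perp$. Hence $Y_{2k}$ is standard Gaussian and independent of the past. Its inner products with $Y_1,\dots,Y_{2k}$ determine $\tilde Y_{2k}$, and so also the coefficients of $q_k$ in the visible vectors.

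Next let $\tilde Y_{2k+1}=g_k+A_0q_k/\varepsilon$. Then $Y_{2k+1}=O^Tg_k+\Sigma O^Tq_k/\varepsilon$, where $O^Tg_k$ is standard Gaussian and independent of $O$ and of the past. The inner products determine $\tilde Y_{2k+1}$, except for the direction of its component orthogonal to the earlier visible vectors. This direction is conditionally uniform, and can be generated from auxiliary randomness independent of the hidden Gaussian vectors.

Fix all the auxiliary randomness, including that of the method; its law does not depend on $y$. The output is now a function of $\Gamma=Y^TY$, where $Y=[Y_1,\dots,Y_r]$ satisfies
\begin{equation}\label{eq:rec}
Y=X+\Sigma YN,\qquad\|YN\|=1/\varepsilon .
\end{equation}
Here $X-ye_1^T$ is a standard Gaussian matrix. The matrix $N=N(\Gamma)$ is strictly upper triangular, and its $i$th column depends only on the leading block of $\Gamma$ of order $i-1$. The nonzero columns of $YN$ are the vectors $O^Tq_k/\varepsilon$. Let $P(\zeta)=(I-\zeta N)^{-1}$, and denote by $X_\sigma,Y_\sigma$ the rows that belong to the eigenvalue $\sigma$ of $\Sigma$. Then $Y_\sigma=X_\sigma P(\sigma)$ and
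\begin{equation}\label{eq:gram}
\Gamma=\sum_\sigma P(\sigma)^TX_\sigma^TX_\sigma P(\sigma),
\end{equation}
where the sum is over all the distinct eigenvalues. This determines $\Gamma$, column by column, from the matrices $X_\sigma^TX_\sigma$.

\emph{Step 3: changing the energies.} For $\sigma\in\F$, let $W_\sigma$ be the Gram matrix formed from the $m_\sigma=n_\sigma-1$ rows of $X_\sigma$ other than the one singled out, and let $\pi_\sigma$ be its Wishart density. For a purely imaginary symmetric matrix $\Theta$,
\[
\E\exp\big(\tfrac12\tr(\Theta X_\sigma^TX_\sigma)\big)=\det(I-\Theta)^{-n_\sigma/2}\exp\big(\tfrac12E_\sigma[(I-\Theta)^{-1}-I]_{11}\big).
\]
Differentiating with respect to $E_\sigma$ has the same effect as inserting the factor $\frac12\vartheta_\sigma$ in the expectation, where $\vartheta_\sigma=(W_\sigma)_{11}/m_\sigma-1$. By uniqueness of Fourier transforms, integration along the segment between the two families of energies gives
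\begin{equation}\label{eq:tv}
d_{\rm TV}\le o(1)+\sup\ \E\Big|\sum_\sigma(E'_\sigma-E_\sigma)\,\E[\vartheta_\sigma\mid\Gamma]\Big| ,
\end{equation}
where the supremum is over the signals on this segment. Since $\E\vartheta_\sigma^2=2/m_\sigma$, this proves (i). For (ii), fix a signal on the segment.

\emph{Step 4: freezing the choices of the method.} Fix $\sigma\in\F$ and all the rows of $X$ that do not enter $W_\sigma$. Order the entries on and above the diagonal by column, and then by row. As $P(\sigma)$ is unit upper triangular, (\ref{eq:gram}) shows that each entry of $\Gamma$ equals the same entry of $W_\sigma$ plus a function of the earlier entries. Thus $W_\sigma\mapsto\Gamma$ is a bijection that preserves Lebesgue measure (extend the rule $N$ arbitrarily to all symmetric matrices). The conditional density of $\Gamma$ at a point $\Gamma_0$ is therefore $\pi_\sigma$, evaluated at the matrix $W_\sigma$ that solves (\ref{eq:gram}) with $\Gamma=\Gamma_0$ and $N=N(\Gamma_0)$.

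Let $\varphi_{\Gamma_0}$ be the density of the right-hand side of (\ref{eq:gram}) when $N$ is frozen at $N(\Gamma_0)$. This function does not depend on the choice of $\sigma$. Integrating over the fixed rows shows that the density of $\Gamma$ at $\Gamma_0$ is $\varphi_{\Gamma_0}(\Gamma_0)$. Differentiating under the integral, with $N$ frozen, gives
\begin{equation}\label{eq:transfer}
\E\Big[\frac{\mathcal L(\partial)\pi_\sigma}{\pi_\sigma}(W_\sigma)\,\Big|\,\Gamma=\Gamma_0\Big]
=\frac{\mathcal L\big(P(\sigma)\,\partial\,P(\sigma)^T\big)\varphi_{\Gamma_0}}{\varphi_{\Gamma_0}}(\Gamma_0)
\end{equation}
for almost every $\Gamma_0$ and every scalar polynomial $\mathcal L$ of bounded degree in the entries of $\partial$.

If $|\sigma|\le\rho$, then $r/m_\sigma\lesssim K^{-1/p}\le n^{-c/p}$ by (\ref{eq:mult}). Choose a constant $J$ such that $n^{1/c-cJ/(2p)}\to0$. Lemma \ref{lem:stein} and (\ref{eq:transfer}) allow one to replace $\E[\vartheta_\sigma\mid\Gamma]$ in (\ref{eq:tv}) by $\Phi(\sigma)$, with a total error $o(1)$, where
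\[
\Phi(\zeta)=\sum_{j=1}^{J-1}\frac{\big((-P(\zeta)\,\partial\,P(\zeta)^T)^j\big)_{11}\varphi_{\Gamma}}{\varphi_{\Gamma}}(\Gamma).
\]
For each $\Gamma$, this is one polynomial in $\zeta$, which serves for all $\sigma$.

\emph{Step 5: bounding $\Phi$.} Let $\Psi(\zeta)=P(\zeta)N$, a polynomial of degree at most $2K$. Call $\Gamma$ \emph{good} if $\|\Psi(\sigma)\|\le1/\varepsilon$ for all $\sigma\in\F$. Since $X_\sigma\Psi(\sigma)=Y_\sigma N$, (\ref{eq:rec}) shows that $\Gamma$ is good whenever $W_\sigma\succeq I$ for all $\sigma\in\F$. By (\ref{eq:mult}) and Section \ref{sec:gauss}, this fails with probability smaller than any negative power of $n$. By the Cauchy-Schwarz inequality, the other $\Gamma$ contribute $o(1)$ to (\ref{eq:tv}).

For good $\Gamma$, the identity $\Psi(\zeta)=(I-(\zeta-\sigma)\Psi(\sigma))^{-1}\Psi(\sigma)$ verifies the assumption of Lemma \ref{lem:growth}. Hence $P(\zeta)=I+\zeta\Psi(\zeta)$ has norm at most $n^C$ for $|\zeta|\le\rho$. So has $P(\sigma)^{-1}=I-\sigma\Psi(0)$, where $\sigma\in\F$ is now fixed. Write $P(\zeta)=(P(\zeta)P(\sigma)^{-1})P(\sigma)$ and use (\ref{eq:transfer}). This expresses $\Phi(\zeta)$ as a combination, with coefficients bounded by $n^C$, of at most $n^C$ conditional expectations of a partial derivative of $\pi_\sigma$ divided by $\pi_\sigma$. By Lemma \ref{lem:stein},
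\[
\E\big[\mathbf 1_{\rm good}\max_{|\zeta|\le\rho}|\Phi(\zeta)|\big]\le n^C .
\]
On $|\zeta|\le\rho/2$, the Taylor polynomial of $\Phi$ of degree $\ell-1$ has error at most $2^{1-\ell}$ times this maximum. Under the assumption of (ii), the Taylor polynomial does not contribute to (\ref{eq:tv}). The remainder contributes at most $2^{-\ell}n^C=o(1)$.
\end{proof}

\subsection{Application to the parameter choice}

Theorem \ref{thm:moments} is now applied to two solutions of very different norms whose moments agree, a device familiar from the estimation of functionals \cite{LNS}.

\begin{theorem}\label{thm:lower}
Fix $p>0$, $\kappa\ge4$, $\mu>0$, $\theta\in(0,1)$ and $C_0>0$. There is $C$ such that the following holds under (\ref{eq:assume}), for large $n$, even for methods that depend on $\mu$ and $R$.
\begin{enumerate}
\item[(a)] Suppose that $\|\hat x-x\|^2\le C_0\delta^2t^{2p+1}$ with probability at least $0.9$, for all $A$ satisfying (\ref{eq:decay}) and all $x\in\mcS$. Then the cost on $\mcS$ exceeds $t^{p/(p+1)}/(\log n)^C$.
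\item[(b)] If the method is reliable with constant $C_0$, its cost on $\mcS$ exceeds $T^{p/(p+1)}/(\log n)^C$.
\item[(c)] If $p>1/2$, statement (b) remains true when $\mcE$ is replaced by $\mcE_{\rm Tik}$ in (\ref{eq:reliable}).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar T=t$ for (a), and $\bar T=T$ otherwise. Note that $t\le\bar T\le\max\{t,\omega\}\le n$. Suppose that the cost is at most $K=\lfloor\bar T^{p/(p+1)}/(\log n)^C\rfloor$. Choose $c$ small in terms of $p,\mu,\theta$, then $c_1$ and $c_2$, and finally $C$ large. Then (\ref{eq:K}) holds, and all the signals below have total energy at most $n^{1/c}$. Write $f\ll g$ if $f/g$ can be made smaller than any prescribed negative power of $\log n$ by increasing $C$.

With probability $1-o(1)$, $\|G\|_F\le2n$. For large $c_1$, the matrix $A$ in (\ref{eq:hard}) then satisfies (\ref{eq:decay}), because $j^{-p}/3\le|\Sigma_{jj}|\le j^{-p}/2$. Moreover,
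\begin{equation}\label{eq:pert}
\||A|^{-\beta}v\|\le2\||A_0|^{-\beta}v\|\qquad\text{for }\beta\in\{1,2\mu\},\ v\in\R^n .
\end{equation}
Indeed, $|\sigma|^{-\beta}$ has a Lipschitz constant polynomial in $n$ on $\{|\sigma|\ge n^{-p}/4\}$, so that $\||A|^{-\beta}-|A_0|^{-\beta}\|_F\le1$.

\emph{Matching the moments.} Let $\tau$ be the power of two in $(\rho/(4\ell),\rho/(2\ell)]$, and let $L=\tau^{-1/p}$, so that $L\ll\bar T$. The nodes $\tau_i=i\tau$, $1\le i\le\ell$, belong to $\F$. So does the power of two $\tau_0\in[n^{-p},2n^{-p})$. A power of two $\sigma_*=s^{-p}\in(\tau_0,\tau/\log n]$ and an energy $E$ will be chosen below.

Let $w_i$ be the weights of Lagrange interpolation at the point $\sigma_*^2$ from the nodes $\tau_i^2$. Two versions are needed. For the nodes with $1\le i\le\ell$,
\[
|w_i|\le\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2(\ell!)^2}{(\ell-i)!(\ell+i)!}\le2 .
\]
Adding the node $\tau_0^2$ multiplies these weights by $(\sigma_*^2-\tau_0^2)/(\tau_i^2-\tau_0^2)$, so that
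\begin{equation}\label{eq:weights}
0<w_0\le1,\qquad|w_i|\le2\sigma_*^2/\tau_i^2\quad(1\le i\le\ell).
\end{equation}
In either version, let $y$ have energy $E\max\{w_i,0\}$ at each of $\pm\tau_i$. Let $y'$ have energy $E\max\{-w_i,0\}$ at each of $\pm\tau_i$, and energy $E$ at each of $\pm\sigma_*$. The odd moments vanish, and the even moments of order less than $\ell$ agree. By Theorem \ref{thm:moments}(ii), the two signals are \emph{indistinguishable}, i.e., $d_{\rm TV}=o(1)$. The solution $x'$ associated with $y'$ has $\|x'\|^2\asymp Es^{2p}$, while the nodes with $i\ge1$ contribute only $O(E/\tau^2)=o(\|x'\|^2)$ to either squared norm.

\emph{The case $\bar T=t$.} Use the version without $\tau_0$, with $\sigma_*\asymp\tau/\log n$, so that $s\ll t$. Choose $E$ such that $\||A_0|^{-2\mu}x'\|=R/2$. The corresponding norm of $x$ is smaller, and so $x,x'\in\mcS$ by (\ref{eq:pert}). Moreover
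\begin{equation}\label{eq:big}
\|x'\|^2\asymp R^2s^{-4\mu p}=t^{2p+1}(t/s)^{4\mu p}\gg t^{2p+1}.
\end{equation}

\emph{The case $\bar T>t$.} Here $p>1/2$ and $t<T\le\omega$. Use the version with $\tau_0$, and take $s\asymp\omega/(D\ell)$ and $E=s\log n$. This choice of $s$ is admissible because $L\ll\omega$. One has $\|x'\|^2\asymp s^{2p+1}\log n=o(R_0^2)$. Now delete the energy of $y$ at $\pm\tau_0$. By Theorem \ref{thm:moments}(i) and (\ref{eq:mult}), the signals remain indistinguishable, because $E\sqrt{D/n}=o(1)$.

If $T=T'$, then (\ref{eq:weights}) gives
\[
\||A_0|^{-2\mu}x\|^2\lesssim E\sigma_*^2\tau^{-4-4\mu}=s^{1-2p}L^{4p(\mu+1)}\log n\ll\omega^{1-2p}(T')^{4p(\mu+1)}=R^2 ,
\]
so that $x\in\mcS$. If $T=T''$, the remaining energies of $y$ satisfy
\[
\sum_\sigma\frac{E_\sigma}{\sqrt{n_\sigma}}\lesssim\frac{E\sigma_*^2}{\tau^2}\Big(\frac{D\ell^{1/p}}L\Big)^{1/2}\ll\omega^{1-2p}(T'')^{2p-1/2}=1 .
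\]
They can then be deleted as well, which leaves $x=0\in\mcS$.

\emph{Conclusion.} In all cases one has indistinguishable problems such that, with probability $1-o(1)$,
\[
x\in\mcS,\qquad\|x'\|\le R_0,\qquad\|x\|=o(\|x'\|),\qquad s^{2p+1}=o(\|x'\|^2).
\]
The squared error that the method guarantees is $o(\|x'\|^2)$ for both problems. For (a), this is (\ref{eq:big}). For (b), note that $\mcE(x)\le\|x\|^2+1$ and that, by (\ref{eq:pert}), for every $u\ge1$,
\[
\mcE(x')\lesssim u^{-2p}\|A^{-1}x'\|^2+u^{2p+1}\lesssim(s/u)^{2p}\|x'\|^2+u^{2p+1};
\]
then let $u/s\to\infty$ slowly. For (c), the same two bounds hold up to constants for $\mcE_{\rm Tik}$, with $\alpha=1$ and $\alpha=u^{-2p}$. Indeed, the squared bias at $x'$ is at most $\alpha\|A^{-1}x'\|^2$, and the variance is at most $\sum_{j\le u}\lambda_j^{-1}+\alpha^{-2}\sum_{j>u}\lambda_j\lesssim u^{2p+1}$ when $p>1/2$.

Consider the event that the method stops within $K$ products and returns a vector of norm at most $\|x'\|/2$. Its probability is at least $0.8-o(1)$ for $x$, and at most $0.1+o(1)$ for $x'$. This contradicts indistinguishability for the method interrupted after $K$ products.
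\end{proof}

For $p>1/2$, (\ref{eq:T}) shows that $T=t$ if $t\ge\omega$, and that $T'>t$ if $t<\omega$. Theorem \ref{thm:upper}, Remark \ref{rem:known} and Theorem \ref{thm:lower} therefore combine as follows.

\begin{corollary}\label{cor}
Assume (\ref{eq:decay}) and (\ref{eq:assume}), and let $C_0$ be a sufficiently large constant. Up to powers of $\log n$, the least costs on $\mcS$ are those in Table \ref{tab:cost}, and Algorithm \ref{alg} has the least cost among the reliable methods. In particular, choosing the parameter increases the cost by at most a power of $\log n$ if $p\le1/2$ or $t\ge\omega$. It increases the cost by at least a positive power of $n$ if $p>1/2$ and $\omega/t$ is at least a positive power of $n$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:lower} allows the method to know $\Sigma$, and so to know every singular value of $A$ up to any fixed negative power of $n$. The additional cost is therefore not caused by the estimation of traces. It is the cost of excluding a significant component of $x$ near the index $\omega$.
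\end{remark}

\section{Examples}\label{sec:examples}

This section evaluates Corollary \ref{cor} in two situations; no numerical experiments are reported. In both, $R=R_0$ and $n=(R/\delta)^{2/(2p+1)}$, a discretization that is fine enough for every $\mu>0$ \cite{BHR}. Then $\omega=\sqrt n$.

\paragraph{Example 1.} The singular values of the Radon transform on a disc decay with $p=1/4$. For matrices with this decay, $t=n^{3/(2\mu+3)}$. Up to logarithmic factors, the least cost is $t^{1/5}$ for every $\mu$, whether or not the parameter is given.

\paragraph{Example 2.} Numerical differentiation has $p=1$, so that $t=n^{3/(4\mu+3)}$. Up to logarithmic factors, the least cost for matrices with this decay is $n^{3/(8\mu+6)}$ if the parameter is given. For a reliable method it is
\[
n^{3/(8\mu+6)}\quad\text{if }\mu\le\tfrac34,\qquad n^{7/(16\mu+16)}\quad\text{if }\tfrac34\le\mu\le\tfrac{13}8,\qquad n^{1/6}\quad\text{if }\mu\ge\tfrac{13}8 .
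\]
Beyond $\mu=13/8$, more smoothness keeps lowering the cost of computing a regularized solution, but no longer lowers the cost of choosing the parameter.

\section{Conclusions and future work}\label{sec:end}

For mildly ill-posed problems with white noise of known level, this paper has determined, up to logarithmic factors, how many matrix-vector products a reliable parameter choice takes. Interlacing the choice with GKB, the strategy advocated in \cite{GS}, is optimal among all matrix-vector methods when it is equipped with the filters and the stopping criterion of Section \ref{sec:upper}. For $p>1/2$ and smooth solutions, however, every reliable method must in the worst case continue well after a solution of optimal accuracy could have been computed.

Several questions remain open. The logarithmic factors have not been optimized, and the constants in Algorithm \ref{alg} would need calibration before practical use. The analysis assumes exact arithmetic and knowledge of $p$ and $\delta$, and it does not cover exponentially decaying singular values. Finally, the lower bounds are worst-case statements about matrices accessed only through products, and known structure in $A$ may allow a cheaper choice.

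\end{document}
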